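# Stationary play in game dynamical learning need not converge as the batch size grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who adapt after observing batches of $N$ moves are subject to sampling noise, and their long-run behaviour is usually computed by expanding about $N=\infty$. We show that there may be no stationary limit to expand about. For logit learning with any memory-loss rate $0<\lambda<1$ and any finite positive response sensitivity, we construct symmetric two-player games of fixed size and with bounded payoffs. In these games the stationary frequency of a fixed set of strategies is close to 0 or close to 1 according to an arbitrary prescribed pattern along a geometric sequence of batch sizes. The games are large and finely tuned. Geometric spacing is optimal up to the value of the ratio: for games of given size and payoff range, the stationary frequency is Lipschitz in the payoffs with a constant polynomial in $N$, so only $O(\ln N)$ outcomes can be prescribed freely at batch sizes up to $N$.

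---

Weak noise is commonly treated as a correction to deterministic motion. This is the basis of the system-size expansion [1] and of the theory of noise-sustained population cycles [2]. Galla [3] carried the method over to two players who learn a game, with the inverse batch size as the small parameter, and found stationary fluctuations of width $N^{-1/2}$ about stable fixed points. Later work treats the iterated prisoner's dilemma [4] and escape and fixation times [5]. For more complicated dynamics, general theorems [6,7] show that the accumulation points of the stationary distributions are invariant under the noiseless motion. They leave open whether there is only one.

Here we determine how irregularly the stationary state of the model of [3] can depend on the batch size. The closest precedents concern Gibbs states without a zero-temperature limit [8–10]. From Chazottes and Hochman [9] we take the idea of two phases that are favoured in turn, in their case at extremely widely spaced temperatures. Our switching mechanism is a noise-induced crisis [11]. Oscillating escape rates are known for limit cycles [12] and near crises of fractal attractors [13], and learning in matrix games is known to approximate general dynamics [14]. What we add is that one finite game, with its own sampling noise, can follow any pattern at geometric spacing, and that no denser sequence of batch sizes allows this. The second statement rests on a perturbation bound of a kind known for finite Markov chains [15].

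Two players $X$ and $Y$ repeat a symmetric game with $p$ strategies and payoffs $a_{ij}$. Time $t$ counts adaptation events. The mixed strategy and the valuations of $X$ obey

$$x^X_i(t)=\frac{e^{\Gamma q^X_i(t)}}{\sum_k e^{\Gamma q^X_k(t)}},\qquad q^X_i(t+1)=\rho\, q^X_i(t)+\sum_j a_{ij}\hat x^Y_j(t),\tag{1}$$

and likewise with $X$ and $Y$ exchanged. Here $\hat x^Y(t)$ is the empirical distribution of $N$ independent moves drawn from $x^Y(t)$, and $\rho=1-\lambda$. Throughout, $0<\lambda<1$ and $0<\Gamma<\infty$. The letter $C$ denotes constants independent of $N$.

The discounted frequencies $\omega=(\omega^X,\omega^Y)$, updated by $\omega\mapsto\rho\omega+\lambda\hat x$, form a Markov chain on a product of two simplices. We have $q^X=a\omega^Y/\lambda$ up to an exponentially decaying initial term. For bounded payoffs, the logarithm of the probability of a batch is $CN$-Lipschitz in $(a,\omega)$. Two initial conditions fed the same moves approach each other at rate $\rho^t$, so they give equivalent laws to the infinite sequence of moves. By the ergodic theorem there is exactly one stationary law, as is classical for such models [16]. For a set $\mathcal C$ of strategies, the long-run fraction of rounds in which $X$ plays in $\mathcal C$ is thus almost surely a number $f_N(a)$, whatever the initial valuations.

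**Theorem 1.** *Given $\lambda$, $\Gamma$ and $0<\varepsilon<1/2$, there are integers $p,A,K\ge2$ and a set $\mathcal C\subset\{1,\dots,p\}$ with the following property. Let $\mathcal N_+$ and $\mathcal N_-$ be sets of integers $\ge K$ such that any element of one differs from any element of the other by a factor of at least $K$. Then some symmetric $p\times p$ game with $|a_{ij}|\le A$ has*

$$f_N(a)\ge1-\varepsilon\quad(N\in\mathcal N_+),\qquad f_N(a)\le\varepsilon\quad(N\in\mathcal N_-).$$

In particular, the outcomes at $N=K,K^2,K^3,\dots$ can spell any binary sequence, and $f_N(a)$ need not converge.

**Theorem 2.** *Fix $\lambda,\Gamma,p,A$ and $\mathcal C$. Any two symmetric $p\times p$ games with payoffs in $[-A,A]$ satisfy*

$$|f_N(a)-f_N(a')|\le CN^{2p-1}\max_{i,j}|a_{ij}-a'_{ij}|.\tag{2}$$

*Consequently, for fixed $\varepsilon<1/2$, if such games realise all $2^k$ patterns of outcomes $f\le\varepsilon$ and $f\ge1-\varepsilon$ at batch sizes $N_1<\dots<N_k$, then $N_k\ge 2^{k/(2p^3)}/C$.*

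We begin with the general bound. Its proof uses no estimate of the mixing time, which can be exponential in $N$.

*Proof of Theorem 2.* Let $Q,Q'$ be the transition operators of $\omega$ for $a,a'$. Let $\pi'$ be the stationary law for $a'$, and $\Delta=\max|a_{ij}-a'_{ij}|$. Put $\phi(\omega)=\sum_{i\in\mathcal C}\omega^X_i$ and $g=\sum_{t\ge0}\gamma^tQ^t\phi$, with $0<\gamma<1$. The comparison of laws above shows that $g$ is Lipschitz. Also $g=\phi+\gamma Qg$ and $|Qg-g|\le1$, and $(1-\gamma)g\to f_N(a)$ as $\gamma\to1$.

Set $s=1/(C_1N)$ with $C_1$ large, and assume $\Delta\le s$. Define

$$v(\omega)=\mathbb E'_\omega|g(\omega_1)-g(\omega)|,\qquad l(\omega)=\sup_{0<|\omega'-\omega|_1\le s}\frac{|g(\omega')-g(\omega)|}{|\omega'-\omega|_1},$$

where $\omega_1$ is the next state under $Q'$, and let $\bar v=\pi'v$. The probabilities of a batch under $(a,\omega')$ and $(a',\omega)$ have ratio at most $1+\lambda/2$. Split $Qg(\omega')-Qg(\omega)$ into the change of the batch probabilities, whose sum is zero, and the change of the next states, which are at distance $\rho|\omega'-\omega|_1$. This gives $l\le1+CNv+(1-\lambda/2)Q'l$. The same comparison of probabilities applies to $Q'-Q$. Hence

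$$\pi'l\le C(1+N\bar v),\qquad |Q'g-Qg|\le CN\Delta\,v,\tag{3}$$

with $C$ independent of $C_1$ and $\gamma$.

Let $g_0,g_1$ be successive values of $g$ in the stationary chain for $a'$. For any level $\sigma$ we have $\mathbb E(g_1-\sigma)^+=\mathbb E(g_0-\sigma)^+$, and therefore

$$\mathbb E[(g_1-\sigma)^+;\,g_0\le\sigma]\le\mathbb E[g_0-g_1;\,g_0>\sigma]\le\pi'|Q'g-g|\le1+CN\Delta\bar v.$$

Partition the state space into $H\le CN^{2p-2}$ cells of diameter at most $s$. For each cell take $\sigma$ to be the supremum of $g$ on it, and sum over cells:

$$\bar v/2=\mathbb E(g_1-g_0)^+\le H(1+CN\Delta\bar v)+s\,\pi'l.$$

For large $C_1$ and $\Delta\le1/(8CNH)$, this and (3) give $\bar v\le4(H+1)$. Finally,

$$f_N(a')-(1-\gamma)\pi'g=\gamma\,\pi'(Q'g-Qg)=O(NH\Delta).$$

Letting $\gamma\to1$ proves (2) for nearby games. Subdividing the segment from $a$ to $a'$ proves it in general. Games with different patterns are at distance at least $N_k^{1-2p}/C$, so a volume count gives $2^k\le(CN_k^{2p-1})^{p^2}$. ∎

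We now turn to the games of Theorem 1. A player's valuations will be determined by five numbers $u=(c,\xi)$, where $\xi=(z,y,h)$ and $z\in\mathbb R^2=\mathbb C$. The *clock* $c$ divides time into cycles, whose last step synchronises the players. The variable $z$ moves chaotically and $y$ records its recent past, so that $(z,y)$ fills a fractal set. The sign of the *switch* $h$ decides whether $\mathcal C$ is played. Only noise can change this sign. It does so when $(z,y)$ comes within about $N^{-1/4}$ of one of two marked points, one for each direction of change. We place the points so that now one, now the other of these small balls is much the more likely.

Fix $L\ge3$ with $\rho^{L-2}\le10^{-2}$, and put $V=10/\rho$. Choose distinct *sites* $c_0,\dots,c_{L-1}\in\mathbb R$, indexed modulo $L$, such that $c_{j+1}+\rho(c_i-c_j)\ne c_k$ whenever $i\ne j$. A generic choice works, since $\rho$ is not an integer. Let $b>0$ be less than a tenth of all these differences and of all distances between sites. Small constants $\eta$ and $\ell\le\min(b/4,0.01)$ and a large constant $\beta$ are specified below.

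Write $z=(1+R)e^{2\pi i\varphi}$. Near the unit circle, distances and derivatives refer to the coordinates $(c,\varphi,R,y,h)$. Let $I$ be the arc $|\varphi-1/4|\le0.3$. Let $J_0,J_1,J_2$ be the arcs of half-width $0.11$ about $1/12$, $5/12$ and $3/4$. They are disjoint and contain the three preimages of $I$ under tripling, with a margin. Also $J_0\cup J_1$ lies in $I$, at distance more than $0.05$ from $1/4$.

Choose smooth functions $F_z(z)$, $F_y(z,y)$ and $F_h(u)$, with $|F_z|,|F_h|\le1$ and $|F_y|\le0.6$, such that

$$\begin{aligned}F_z&=(z/|z|)^3 &&\text{for }|z|\ge\eta/2,\ |z|_\infty\le V,\\ F_y&=\kappa_iy+(i-1)/2&&\text{for }\varphi\in J_i,\ |R|\le1/2,\ |y|\le1,\\ F_h&=\psi(u)\Lambda(h).\end{aligned}$$

Here $\kappa_0=\kappa_2=10^{-2}$ and $\kappa_1=10^{-4}$. The function $\Lambda$ is odd and nondecreasing. It equals $\mu h$ for $|h|\le0.9/\mu$ and $1$ for $h\ge2/\mu$, where $\mu=e^{200}$. The factor $\psi$ has two dips,

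$$\psi(u)=1-\sum_\pm(1-\gamma_\pm)\,\Upsilon\big(|u-\zeta_\pm|^2/\ell^2\big),$$

where $\Upsilon$ is smooth and nonincreasing, with $\Upsilon(x)=1-x$ for $x\le1/2$ and $\Upsilon(x)=0$ for $x\ge1$. We allow $|\gamma_\pm|\le\ell$, and $\zeta_\pm$ within $\ell$ of a point $(c_0,1/4,0,y,\pm1)$ with $|y|\le0.7$. The twelve numbers $(\zeta_\pm,\gamma_\pm)$ are the only parameters that depend on $\mathcal N_\pm$. All estimates below are uniform in them, and $N$ is taken large.

Let $\Omega$ act componentwise, with $\Omega(x)=x$ for $|x|\le V$ and $|\Omega|\le2V$. For $|c-c_j|\le3b$ define $P=(P_c,P_\xi)$ by

$$P_c=c_{j+1}-\rho c_j,\qquad P_\xi=\begin{cases}F(u)/(2\rho^{L-1})-\rho\,\Omega(\xi),&j=0,\\0,&0<j<L-1,\\ \rho\,\Omega(\xi),&j=L-1.\end{cases}$$

Cut $P$ off smoothly in $c$ at distance $4b$ from the sites. We take all functions smooth, and constant in each variable when that variable is large in modulus. The map $P$ is *triangular*: each of its blocks $c,z,y,h$ depends only on that block and earlier ones. Its last component vanishes at $h=0$.

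The ideal dynamics is

$$u^X\mapsto\rho u^X+P(u^Y),\qquad u^Y\mapsto\rho u^Y+P(u^X).\tag{4}$$

Let $\mathcal K$ be the set of pairs in which both players have $|c-c_0|\le b$ and $|\xi|_\infty\le V$. Starting from $\mathcal K$, after $L-1$ steps $\xi^X$ has become $\rho^{L-1}(\xi^X-\xi^Y)+F(u^Y)/2\rho$, which is bounded by $V/10$. The last step replaces both $\xi$'s by $\rho$ times their sum. One cycle of $L$ steps therefore gives both players

$$\xi=\tfrac12\big[F(u^X)+F(u^Y)\big],\tag{5}$$

and multiplies $c-c_0$ by $\rho^L$. Let $\mathcal G\subset\mathcal K$ be the set where $|z^X-z^Y|$, $|R^X|$ and $|R^Y|$ are at most $0.01$. A cycle maps $\mathcal G$ into its interior. Fix $\eta$ so small that $\mathcal G$ is still mapped into itself, with both clocks staying within $3b/2$ of the sites, when errors of at most $2\eta$ per component are added at every step.

To turn (4) into a game, let a pure strategy $s$ consist of six groups of $D$ spins $s_{ik}=\pm1$ and five *coins* $e_i=\pm1$. Thus $p=2^{6D+5}$, and we take $\mathcal C=\{s:s_{61}=1\}$. Let $\bar s_i$ be the mean of group $i$, and put

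$$S(s)=D(\bar s_1,\dots,\bar s_4,\bar s_5+\bar s_6),\qquad\hat u_i=\beta^{-1}\operatorname{artanh}\bar s_i\quad(i\le5).$$

Call a clock *off* if it is more than $3b$ from every site. Let $M=2+2\max|P_c|/\lambda$. Let $\chi(c)\in[\eta,M]$ be smooth, equal to $\eta$ within $2b$ of a site, and equal to $M$ when the clock is off. Define

$$\begin{gathered}\Phi_1=P_1(\hat u)+\chi(\hat u_1)e_1,\qquad\Phi_i=P_i(\hat u)+\eta e_i\quad(i=2,3,4),\\ \Phi_5=\bar s_6\,\frac{P_5(\hat u)}{\tanh\beta\hat u_5}+\eta e_5,\qquad a_{ss'}=\frac\beta\Gamma\,S(s)\cdot\Phi(s').\end{gathered}\tag{6}$$

The quotient extends smoothly through $\hat u_5=0$, and $\Phi$ is bounded independently of $D$.

In the stationary state $q^X_s=(\beta/\Gamma)S(s)\cdot u^X$, with $|u^X|\le\max|\Phi|/\lambda$. At each step $u^X$ is multiplied by $\rho$ and receives the average of $\Phi$ over the opponent's batch. Under the logit rule the coins are fair and all spins and coins are independent. Spins of group $i$ have mean $\tanh\beta u_i$, where $u_6$ is read as $u_5=h$.

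The mean $P^D(u)$ of $\Phi$ is therefore built from Bernstein polynomials in the variables $\tanh\beta u_i$. These converge together with their derivatives, so $P^D\to P$ in $C^2$ on compact sets as $D\to\infty$. Moreover $P^D$ is triangular, and its last component vanishes exactly at $h=0$. We take $D$ large, after all the constants above have been fixed.

The first lemma shows that other attractors, if there are any, carry negligible weight.

**Lemma 1.** *From $\mathcal G$, the learning process is back in $\mathcal G$ one cycle later with probability $1-O(2^{-N})$. The stationary process is in $\mathcal G$ at one of any $L$ consecutive times with probability $1-o(1)$.*

*Proof.* Add to the input $P(u^Y)$ in (4) a control $(\chi(c^Y)e_1,\eta e_2,\dots,\eta e_5)$ with $e\in[-1,1]^5$, and similarly for the other player. We claim that any pair with $|u^X|,|u^Y|\le\max|\Phi|/\lambda$ can be steered into $\mathcal G$, with a fixed margin, in at most $t_0$ steps, where $t_0$ does not depend on $D$.

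With zero controls both clocks enter $[-M/2,M/2]$, which contains the sites. From then on, if one clock is off, the opponent's next clock can be put anywhere in this interval. There are four cases.

- If both clocks are near the same site, they converge to the cycle of sites.
- If both are off, put both at $c_0$.
- If exactly one is off, make the next two values equal. This leads to one of the first two cases.
- If they are near different sites, both are off one step later, by the choice of the sites.

Once the clocks run together, sum the discounted inputs to $\xi$. Just before the last step of a cycle, $|\xi|_\infty$ is eventually at most $(1/2\rho+0.04V)/(1-\rho^L)+o(1)<V/10$. That step then makes $\xi^X=\xi^Y$. Equal controls $\pm\eta$ in that step ensure $|z|\ge\eta$, and one more cycle proves the claim by (5).

Prescribe all coins for $t_0$ batches, with averages within $2/N$ of these controls. This event has probability $2^{-10Nt_0}$. Given the coins, the law of large numbers makes the process follow the controlled path closely when $D$ and $N$ are large. So from any state, $\mathcal G$ is reached within $t_0$ steps with probability at least $2^{-10Nt_0-1}$.

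During a cycle started in $\mathcal G$, call a move atypical if some component of $\Phi$ differs from that of $P(u)$ by more than $3\eta/2$. Its probability is at most some $\epsilon_D$ that tends to $0$ as $D\to\infty$. Leaving $\mathcal G$ requires a fixed fraction $\eta'>0$ of atypical moves in some batch. This has probability at most $2L\,2^N\epsilon_D^{\eta'N}\le2^{-20Nt_0}$ for large $D$.

Now consider the event that $\mathcal G$ was visited in the last $L$ steps. In the stationary state, the probabilities of gaining and of losing this property over $t_0$ steps are equal. Its complement therefore has probability $O(2^{-10Nt_0})$. ∎

Next we replace the two players by one Gaussian chain. Put $\nu=N^{-1/2}\ln N$ and $W=2\lceil\ln N\rceil$. The covariance $\Sigma(u)$ of $\Phi$ is at least $\eta^2$ times the identity, because of the coins. Let $B(u)$ be the lower Cholesky factor of $\Sigma(u)/2$, and consider

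$$u(t+1)=\rho u(t)+P^D(u(t))+N^{-1/2}B(u(t))\,G(t),\tag{7}$$

with independent standard Gaussian vectors $G(t)$. This random map is again triangular. Its $(c,z,y)$ part does not involve $\zeta_\pm$ or $\gamma_\pm$.

**Lemma 2.** *Start learning in $\mathcal G$, wait $W$ cycles, and then start (7) at $\bar u=(u^X+u^Y)/2$. There is a coupling under which, with probability $1-o(1)$, both players stay within $C\nu$ of $u(t)$ for $N^{0.4}$ steps.*

*Proof.* By Hoeffding's inequality we may assume that all batch averages in $N$ cycles are within $\nu$ of their means. The noiseless cycle map commutes with the exchange of players. On the convex set $\mathcal K$ it is $C^1$-close to the ideal one. By (5) it therefore at least halves $|u^X-u^Y|$. After $W$ cycles, $|u^X-u^Y|\le C\nu$ at every step.

The next value of $\bar u$ then has conditional mean $\rho\bar u+P^D(\bar u)+O(\nu^2)$ and covariance $[\Sigma(\bar u)+O(\nu)]/2N$. We use Zaitsev's theorem [17]: a sum of independent centred vectors in $\mathbb R^d$, each bounded by $\tau$, is within Prokhorov distance $C_d\tau(1+|\ln\tau|)$ of the Gaussian with the same covariance. Apply it to $\sqrt N$ times the noise, with $\tau=CN^{-1/2}$. The next $\bar u$ can then be coupled to a Gaussian with the same mean and covariance, to within $C\nu N^{-1/2}$, except with probability $C\nu$.

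If currently $|\bar u-u|\le N^{-0.99}$, that Gaussian is within total variation distance $CN^{-0.49}$ of the step (7). Gluing the two couplings preserves $|\bar u-u|\le N^{-0.99}$, except with probability $CN^{-0.49}$ per step. ∎

From now on we observe (7) once per cycle. We write $u_{t+1}=T_t(u_t)$ and $u_t=(\Theta_t,h_t)$, and let $T$ be the noiseless cycle map. A state is *admissible* if $|c-c_0|\le b$, $|R|\le0.1$, $|y|\le1$ and $|h|\le2$. The starting point in Lemma 2 is admissible.

Let $\delta$ be a sufficiently small absolute constant. For large $D$, the map $T$ is within $\delta$ in $C^2$ of $u\mapsto(c_0+\rho^L(c-c_0),F(u))$ on admissible states. We discard the event that some Gaussian variable in $N$ cycles exceeds $\ln N$ in modulus, which has probability $O(N^{-100})$. Then every $T_t$ is within $C\nu$ of $T$ in $C^2$ and preserves admissibility. After $W/2$ cycles the clock stays within $C\nu$ of its fixed point $c^*$ under $T$.

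The marked points are labelled by words $w\in\{0,1\}^{\mathbb N}$. The $z$-parts of $T$ and $T_t$ are close to $(\varphi,R)\mapsto(3\varphi,0)$. They preserve the class of graphs $R(\varphi)$ with $|R'|\le1$ and $|R''|\le50$. On such graphs they induce angle maps with derivative in $[2.99,3.01]$ and second derivative at most $1$ in modulus.

Push a graph through the arcs $J_{w_n},\dots,J_{w_1}$ and let $n\to\infty$ along a subsequence. This gives a backward orbit $\theta_0,\theta_1,\dots$ of the $(c,z,y)$ part of $T$, with $c=c^*$ and $T\theta_k=\theta_{k-1}$. The angle of $\theta_0$ is $1/4$, and that of $\theta_k$ is in $J_{w_k}$. It also gives a compatible sequence of tangent slopes. Fix one such orbit for each $w$.

Let $U_n$ be the product of the angular stretching factors at $\theta_1,\dots,\theta_n$, and $\Pi_n$ the product of $\partial_yT_y$ at the same points. For $0<r\le1$ define

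$$n_w(r)=\min\{n:\Pi_n\le r\},\qquad m_w(r)=r/U_{n_w(r)}.$$

The ratio of $\ln(\text{stretch})$ to $\ln(1/\partial_yT_y)$ lies in $[0.23,0.25]$ at a letter $0$, and in $[0.11,0.12]$ at a letter $1$. Hence

$$r^{5/4}/C\le m_w(r)\le r,\qquad m_w(r')\le C(r'/r)^{5/4}m_w(r)\quad(r\le r'\le1).\tag{8}$$

Let $E_t(n,r)$ be the event that $|\varphi_t-1/4|\le r$ and $\varphi_{t-k}\in J_{w_k}$ for $1\le k\le n$.

**Lemma 3.** *Start from an admissible state, and let $W\le t\le N$ and $N^{-1/4}\le r\le1/4$. The following hold uniformly in $w$.*

(a) *$E_t(n_w(r),r)$ has probability at least $m_w(r)/C$. On this event $|\Theta_{t-k}-\theta_k|\le C10^{5k}r$ for $0\le k\le n_w(r)$.*

(b) *$\Pr(|\Theta_t-\theta_0|\le r)\le Cm_w(r)$.*

(c) *$\Pr(|\varphi_t-1/4|\le s)\le C_0s+N^{-10}$ for all $s>0$, where $C_0$ is an absolute constant.*

(d) *For every $n$, words with the same first $n$ letters have the same $U_n$ and $\Pi_n$ up to a bounded factor.*

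*Proof.* Suppose $E_t(n,r)$ holds, with $n\le W/2$. Let $\Delta\varphi_k,\Delta R_k,\Delta y_k$ be the components of $\Theta_{t-k}-\theta_k$, and put $\alpha_k=\max(|\Delta\varphi_k|,|\Delta R_k|)$. Then

$$3|\Delta\varphi_k|\le\alpha_{k-1}+\delta\alpha_k+C\nu,\qquad|\Delta R_{k-1}|\le\delta\alpha_k+C\nu.$$

It follows that

$$\alpha_k\le2^{-k}r+(2\delta)^{n-k}+3C\nu.\tag{9}$$

Indeed, suppose the largest ratio of the left side to the right side exceeded $1$. It could not be attained by $\Delta\varphi_0$ or $\Delta R_n$, and the two inequalities exclude every other coordinate.

The difference between the tangent slopes of the two orbits is at least halved in each cycle, up to an error $\alpha_k+C\nu$. All these differences have a bounded sum, so the total stretch along the random orbit is within a bounded factor of $U_n$.

Similarly,

$$\Delta y_{k-1}=\kappa'_k\Delta y_k+O(\delta\alpha_k)+O(\nu),\qquad|\kappa_k'-\partial_yT_y(\theta_k)|\le\delta|\Delta y_k|,$$

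with an absolute constant in the first error term. Thus $\sum_k|\Delta y_k|\le C$, and $\Pi'_n=\prod_{k\le n}\kappa'_k$ is within a bounded factor of $\Pi_n$. Since $\delta\ll10^{-4}$, summing the recursion with (9) gives

$$\Delta y_0=\Pi_n'(\Delta y_n+\vartheta)+O(r),\qquad|\vartheta|\le0.1.\tag{10}$$

With $\nu=0$ these comparisons hold for every $n$, which proves (d). For $n=n_w(r)$, Eq. (10) gives $|\Delta y_0|\le Cr$. Running the recursion backwards and using (9) gives the distance bound in (a).

To compute probabilities, consider the $z$-noise in the last step of the cycle ending at time $t-W+1$. Condition on its radial component and on all other Gaussians that affect $(c,z)$. What remains is a Gaussian of variance comparable to $1/N$ on a line tangent to the angular direction. Apart from mass $N^{-10}$, it lies on a segment of length $O(\nu)$, which is a graph of our class. On this segment its log-density is $CN\nu$-Lipschitz.

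Push the segment forward to time $t-n$ and cut it into full turns at the angle $0.9$. Each turn comes from a piece of length at most $1/N$, on which the initial density is nearly constant. The bounds on the angle maps give bounded distortion. So, apart from mass $N^{-10}$, the law of $z_{t-n}$ is a mixture of laws on full turns, with angular densities between two absolute positive constants. Taking $n=0$ proves (c).

On each turn, $E_t(n,r)$ is one interval, which is mapped onto an interval of length $2r$. Hence

$$\frac r{CU_n}-N^{-10}\le\Pr E_t(n,r)\le\frac{Cr}{U_n}+N^{-10},\tag{11}$$

which completes (a).

For (b), suppose $|\Theta_t-\theta_0|\le r$, and take the largest $n\le n_w(r)$ for which $E_t(n,r)$ holds. If $n<n_w(r)$, then $\varphi_{t-n}\in I$, so $\varphi_{t-n-1}$ lies in an arc $J_i$ with $i\ne w_{n+1}$. The form of $F_y$ gives $|\Delta y_n|\ge0.4$, and (10) forces $\Pi_n\le Cr$. In either case $n\ge n_w(r)-C$, and (11) proves (b). ∎

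We now tune the dips so that the switch just touches zero at two prescribed points.

**Lemma 4.** *Let $w^+,w^-$ be words with backward orbits $\theta^\pm_k$. The parameters $(\zeta_\pm,\gamma_\pm)$ can be chosen so that these extend to backward orbits $(\theta_k^\pm,h_k^\pm)$ of $T$, with $|h^\pm_k\mp1|\le\delta$, and so that the points $u^\pm=(\theta^\pm_0,h^\pm_0)$ satisfy*

$$\min\Big\{\frac{|u-u^\pm|^2}{4\ell^2},\,0.9\Big\}\le\pm T_h(u)\le C|u-u^\pm|^2\tag{12}$$

*for all admissible $u$ with $\pm h\ge1/2$.*

*Proof.* In this proof $o(1)$ refers to $D\to\infty$. For $k\ge1$ we have $\psi=1$ above $\theta^\pm_k$. There $T_h$ maps $\{1/2\le\pm h\le2\}$ to within $o(1)$ of $\pm1$, and contracts it by a factor $\delta$. This determines the $h^\pm_k=\pm1+o(1)$ as continuous functions of the parameters.

On the ball $|u-\zeta_\pm|\le\ell/2$, the function $\pm T_h$ has Hessian $2(1-\gamma_\pm)/\ell^2$ times the identity, up to $o(1)$. It has a unique minimiser $\zeta'_\pm=\zeta_\pm+o(1)$, with value $\gamma'_\pm=\gamma_\pm+o(1)$. Both are continuous in the parameters. The map

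$$(\zeta_\pm,\gamma_\pm)\mapsto(\zeta_\pm-\zeta_\pm'+u^\pm,\ \gamma_\pm-\gamma'_\pm)$$

sends the product of the closed balls of radius $\ell/2$ about $(\theta_0^\pm,\pm1)$ and $0$ into itself. By Brouwer's theorem it has a fixed point, where $\zeta'_\pm=u^\pm$ and $\gamma'_\pm=0$. Now (12) follows from the Hessian bound on $|u-\zeta_\pm|\le\ell/2$, and from uniform closeness to $\psi\Lambda$ elsewhere. ∎

For $|h|\le1/2$ we have $\psi=1$. Since $T_h$ vanishes at $h=0$, it has the sign of $h$ there, and $|T_h|\ge\min(\mu|h|/2,0.8)$. Together with (12), this shows that the noiseless map never reverses the switch. The next lemma quantifies the effect of noise. Put $r=N^{-1/4}$ and $m_\pm=m_{w^\pm}(r)$.

**Lemma 5.** *From any admissible state, and for $N^{1/4}\le\tau\le N^{1/3}$,*

$$\Pr(h_\tau<1/2)\le e^{-\tau m_-/C}+C\tau m_++4C_0\ell+o(1).\tag{13}$$

*The same bound holds for $\Pr(h_\tau>-1/2)$ with $m_+$ and $m_-$ exchanged.*

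*Proof.* We have $|h_{t+1}-T_h(u_t)|\le\sigma_t$, where $\sigma_t\le0.1$ is $CN^{-1/2}$ times the largest modulus of the Gaussians in cycle $t$. The last of these Gaussians enters $h_{t+1}$ additively, with coefficient at least $N^{-1/2}/C$, and never affects $\Theta$. The growth of $T_h$ near zero gives the following fact by induction.

(G) If $h_t\ge d>0$ and $\sigma_{t+k}\le2^kd$ for all $k\ge0$, then $h_{t+k}\ge4^kd$ until $h$ reaches $1/2$. By Chebyshev's inequality, the condition on the noise fails with probability at most $C/(Nd^2)$.

We first bound the probability of losing a positive switch. Put $d_t=\min\{|\Theta_t-\theta_0^+|^2/8\ell^2,\,1/2\}$. Call $t$ *faulty* if $\sigma_{t+k}>2^{k-1}d_t$ for some $k\ge0$. Given the past, this has probability at most $\min\{1,C/(Nd_t^2)\}$. Decompose the distance to $\theta_0^+$ into dyadic multiples of $r$. By Lemma 3(b) and (8), a time $t\ge W$ is faulty with probability at most

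$$C\sum_{i\ge0}16^{-i}\,2^{5i/4}m_++C/N\le Cm_+.$$

Suppose no time in $[W,\tau]$ is faulty, and that $h\ge1/2$ at some time in this interval but $h_\tau<1/2$. Let $\tau-k$ be the last time with $h\ge1/2$. By (12), $h_{\tau-k+1}\ge d_{\tau-k}$, and (G) gives $4^{k-1}d_{\tau-k}<1/2$. Thus $|\varphi_{\tau-k}-1/4|\le2^{2-k}\ell$. Summing Lemma 3(c) over $k\ge1$ bounds the probability of this by $4C_0\ell+o(1)$.

It remains to show that, from any admissible state, $h$ reaches $1/2$ within $3W$ cycles with probability at least $Wm_-/C$. Repeating this trial during $[W,\tau]$ then gives the first term of (13).

Let $n=n_{w^-}(r)\ge(\ln N)/37$, and consider the events $E_t(n,r)$ for the word $w^-$, with $W\le t<2W$. Two of them cannot occur within $n$ cycles of each other, since $1/4$ is far from $J_0\cup J_1$. So at most $C$ of them occur. By Lemma 3(a), at least one occurs with probability at least $Wm_-/C$.

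A run of $j=\lfloor n/2\rfloor$ consecutive times with $|h|<1/2$ is much less likely. In such a run $|h|\le0.9/\mu$ at all but the last time, and on that interval the random maps have slope at least $\mu/2$ in $h$. Given all other Gaussians, the first value of the run is therefore confined to an interval of length $(\mu/2)^{2-j}$. Its conditional density is at most $C\sqrt N$. By the choice of $\mu$, such a run occurs in $[1,2W]$ with probability at most $1/N$.

Suppose $E_t(n,r)$ occurs, there is no such run, and $h$ has not yet reached $1/2$. Then $h_{t-k}\le-1/2$ for some $n/2\le k\le n$. From there to time $t-1$ the angle lies in $J_0\cup J_1$, so $\psi=1$. Lemma 3(a) gives, for $1\le i\le k$,

$$|h_{t-i+1}-h^-_{i-1}|\le\delta\big(|h_{t-i}-h_i^-|+C10^{5i}r\big)+C\nu.$$

Since $\delta^{n/2}\le\Pi_n\le r$, we obtain $|u_t-u^-|\le Cr$.

Apply the Markov property at the first time this inequality holds. By (12), $|T_h(u_t)|\le CN^{-1/2}$. For any fixed $C'$, the last Gaussian makes $h_{t+1}\ge C'N^{-1/2}$ with probability bounded away from zero. For large $C'$, (G) then carries $h$ to $1/2$ within $W$ cycles with probability at least $1/2$. The argument for the other sign is the same. ∎

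*Proof of Theorem 1.* Choose $\ell$ with $4C_0\ell\le\varepsilon/4$, and $\beta$ with $1-\tanh(\beta/5)\le\varepsilon/2$. Then fix $D$. This fixes $p$ and a bound $A$ on the payoffs (6).

Take $\tau=\lceil(m_+m_-)^{-1/2}\rceil$, which lies in $[N^{1/4},CN^{5/16}]$ by (8). There is a constant $H>0$ such that the right side of (13) is at most $\varepsilon/2$ whenever $\ln(m_-/m_+)\ge H$ and $N$ is large.

By Lemma 1, the stationary process is in $\mathcal G$ at one of the times $1-L,\dots,0$ with probability $1-o(1)$. Apply Lemma 2 from the first such time. The fixed time $L(W+\tau-1)+1$ then lies $i\in\{0,\dots,L-1\}$ steps before the end of cycle $\tau$ of the Gaussian chain. In the ideal dynamics the switch at that time equals $h_\tau$ if $i=0$, and $h_\tau/2\rho^i$ otherwise. So for large $D$ and $N$ we have $h^X\ge1/5$ with probability at least $1-\varepsilon/2-o(1)$. Since $X$ plays in $\mathcal C$ with probability $(1+\tanh\beta h^X)/2$, we conclude that for large $N$

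$$\ln(m_-/m_+)\ge H\ \Rightarrow\ f_N\ge1-\varepsilon,\qquad\ln(m_-/m_+)\le-H\ \Rightarrow\ f_N\le\varepsilon.\tag{14}$$

It remains to choose the words. Put $Z_w(x)=\ln U_{n_w(e^{-x})}$ and $Z=Z_{w^+}-Z_{w^-}$, so that $\ln(m_-/m_+)=Z(\tfrac14\ln N)$. Up to bounded additive errors, $Z_w$ increases with slope at most $1/4$. The slope is at least $0.23$ along a string of zeros and at most $0.12$ along a string of ones. By Lemma 3(d), changing letters beyond position $n_w(e^{-x})$ changes this position and $Z_w(x)$ by bounded amounts.

Fix a large step $x_*$ and build the words in stages, starting from arbitrary words. At stage $k\ge0$, freeze the first $n_{w^\pm}(e^{-kx_*})$ letters of the current words, and let $Z_k$ be the current value of $Z(kx_*)$. Set the target $\pm(H+2x_*)$, with the sign of the element $N\in\mathcal N_+\cup\mathcal N_-$ for which $\tfrac14\ln N$ is nearest to $kx_*$. If $Z_k$ is below the target, continue $w^+$ with zeros and $w^-$ with ones. Otherwise do the reverse.

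For large $x_*$ the frozen parts grow, and $Z_{k+1}-Z_k$ points towards the target with modulus in $[1,x_*]$. Thus $|Z_k|\le H+3x_*$ always. After $2H+6x_*$ stages with an unchanged target, $Z_k$ is within $x_*$ of it, and it stays so until the target changes. The limiting words satisfy $|Z(x)-Z_k|\le x_*$ for $kx_*\le x\le(k+1)x_*$.

For $N\in\mathcal N_\pm$, the target has sign $\pm$ on an interval of length $\tfrac18\ln K$ preceding $\tfrac14\ln N$. If $K$ is large enough, it follows that $\pm Z(\tfrac14\ln N)\ge H$. Lemma 4 supplies the game, and (14) completes the proof. ∎

In summary, batch learning with memory loss has a unique stationary state at every batch size, but these states need not approach one another as the batch grows. For a suitable fixed size and payoff range, a game can encode one freely chosen outcome per constant factor in $N$. For no fixed size and payoff range can it encode more than $O(\ln N)$ such outcomes up to $N$.

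This does not conflict with the expansion of [3] about a globally attracting fixed point, since the noiseless dynamics of our games is chaotic. It shows that the expansion has no extension to the stationary states of all games, even at leading order. Our examples have very many strategies and require exact tuning. We have not determined the smallest possible $p$ or the best ratio $K$, nor whether convergence can fail on a set of payoff matrices of positive measure.

---

[1] N. G. van Kampen, *Stochastic Processes in Physics and Chemistry* (Elsevier, 1992).

[2] A. J. McKane and T. J. Newman, Phys. Rev. Lett. **94**, 218102 (2005).

[3] T. Galla, Phys. Rev. Lett. **103**, 198702 (2009); arXiv:0910.4022.

[4] T. Galla, J. Stat. Mech. P08007 (2011); arXiv:1101.4378.

[5] J. Realpe-Gomez, B. Szczesny, L. Dall'Asta and T. Galla, J. Stat. Mech. P10022 (2012); arXiv:1102.0876.

[6] Y. Kifer, *Random Perturbations of Dynamical Systems* (Birkhäuser, 1988).

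[7] M. Benaïm and J. W. Weibull, Econometrica **71**, 873 (2003).

[8] A. C. D. van Enter and W. M. Ruszel, J. Stat. Phys. **127**, 567 (2007).

[9] J.-R. Chazottes and M. Hochman, Commun. Math. Phys. **297**, 265 (2010); arXiv:0907.0081.

[10] D. Coronel and J. Rivera-Letelier, J. Stat. Phys. **160**, 1658 (2015).

[11] J. C. Sommerer, E. Ott and C. Grebogi, Phys. Rev. A **43**, 1754 (1991).

[12] R. S. Maier and D. L. Stein, Phys. Rev. Lett. **77**, 4860 (1996).

[13] K. Kacperski and J. A. Hołyst, Phys. Rev. E **60**, 403 (1999).

[14] G. P. Andrade, R. Frongillo and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, Conference on Learning Theory (2021).

[15] C. A. O'Cinneide, Numer. Math. **65**, 109 (1993).

[16] M. F. Norman, J. Math. Psychol. **5**, 61 (1968).

[17] A. Yu. Zaitsev, Probab. Theory Relat. Fields **74**, 535 (1987).
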